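# A One-Identity Proof That Penalty Payments and Supply Incentives Support Socially Optimal Low-Carbon Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Coyle, Sakti, and Botterud proposed an electricity market mechanism in which strategic renewable and storage investors pay a penalty for lost load and receive a supply incentive. Their main theorem states that, when the cost of conventional supply is quadratic, one generalized Nash equilibrium is socially optimal. Their proof constructs an auxiliary optimization problem for the game and then transforms its objective into the system cost. We replace this argument with one identity: an investor's profit plus the system cost does not depend on that investor's decision. The incentive is thus an instance of the classical payments of Groves and of Loeb and Magat. The proof shows that every social optimum is an equilibrium, with no convexity assumption on the investors' technologies. For quadratic supply costs, the same identity recovers the results on the penalty payment alone and on the price uplift.

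## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal I,\ \mathcal T,\ \Omega$ | Finite nonempty sets of investors, hours, and scenarios |
| $\rho^\omega>0$ | Probability of scenario $\omega$ |
| $D,\ \mathrm{VOLL}$ | Demand; value of lost load |
| $\gamma\bar p^{cv}$ | Conventional capacity left after retirements |
| $p,\ g(p)$ | Conventional output and its cost |
| $z_i$ | Decision of investor $i$, including its share of lost load |
| $q_i,\ C_i$ | Its supply and cost, both including that share |
| $B_i$ | Its supply incentive |
| $C,\ \mathcal F$ | System cost; set of feasible profiles |

## I. Introduction

As conventional energy resources (CERs) retire, power systems depend more heavily on private investment in variable renewable energy (VRE) and energy storage (ES). An investor large enough to move the price may profit from building too little. To counter this, Zhao, Coyle, Sakti, and Botterud [1] introduced the PIU mechanism, which combines a **P**enalty for lost load, a supply **I**ncentive, and a price **U**plift.

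Their main theorem [1, Proposition 5] concerns the first two components. For quadratic CER costs and any finite number of investors, one Nash equilibrium coincides with the social optimum. The model includes investment, storage dynamics, uncertainty, and a constraint shared by all investors. This paper addresses the following question:

- *Can we see directly that no investor gains by leaving the social optimum, without first characterizing an equilibrium of the game?*

### A. Related work

The only proof of the theorem known to us is that of [1], which has three stages.

1. Appendix IV shows that the maximizers of an auxiliary objective are equilibria of the game without the incentive. It uses either potential games [2] or a comparison of Karush–Kuhn–Tucker (KKT) conditions.
2. Appendix V expands this objective, including its pairwise interaction terms, and relates it to the system cost.
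3. Appendix VI observes that the incentive cancels the remaining term.

The idea behind our proof is classical: an agent who is paid its contribution to welfare will maximize welfare. It is due to Groves [3] and, in monopoly regulation, to Loeb and Magat [4]. Kim and Chang [5] gave a related scheme for oligopolies.

The closest use of this idea in electricity markets is by Contreras-Ocaña, Ortega-Vazquez, and Zhang [6, Theorem 2]. They price a single storage aggregator so that maximizing its profit minimizes the system cost. Varawala et al. [7] derive incentives for several producers by matching private and social optimality conditions. Lin, Wang, and You [8] use a quadratic subsidy in supply-function bidding and prove efficiency through KKT conditions. Finally, describing Cournot equilibria through a modified welfare objective, as in Section IV-B, goes back at least to Bergstrom and Varian [9] and Slade [10].

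We claim no novelty for these principles. Our observation is that the payment in [1] already has the Groves form, so its three stages are unnecessary. None of the cited results is used as a step in our proofs.

### B. Our contributions

*A direct proof:* For quadratic CER costs, Proposition 1 proves the main theorem by expanding one square. It needs no auxiliary objective, pairwise terms, multipliers, or optimality conditions. It applies to every social optimum and to arbitrary investor technologies.

*The other PIU results:* Under the same quadratic assumption, we deduce Propositions 3, 4, and 6 of [1]. We also bound the excess system cost under a price uplift and, for the linear VRE and ES model, under the penalty payment alone. The results of [1] on marginal-cost pricing and its simulations are outside our scope.

Sections II and III state the model and the game. Section IV proves the main theorem and states its consequences. Section V gives an example, and Section VI concludes. The appendices contain the secondary proofs.

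## II. System Model

We use the model of [1]. Hourly quantities are arrays indexed by $(\omega,t)$, and their products and inequalities are taken entrywise. We write the expected daily total as

$$\langle v\rangle=\sum_{\omega\in\Omega}\rho^\omega\sum_{t\in\mathcal T}v^\omega[t].$$

### A. Model of investors and system operator

Investor $i$ chooses an investment and operation plan $x_i$ from a set $\mathcal Z_i^o$. The plan determines a net output $A_i$, an investment cost $C_i^{inv}$, and an operation cost $C_i^{opr}$. Appendix I gives their form for VRE and ES. The main proof allows them to be arbitrary.

The investor also chooses a share $p_i^{sh}\ge0$ of the lost load. For $z_i=(x_i,p_i^{sh})$, define

$$q_i=A_i+p_i^{sh},\qquad C_i=C_i^{inv}+C_i^{opr}+\mathrm{VOLL}\,\langle p_i^{sh}\rangle .$$

Both depend on $z_i$ alone. In [1], our $z_i$ and $q_i$ are written $\tilde z_i$ and $\tilde A_i$.

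The system operator meets the remaining demand with CERs:

$$p=D-\sum_{j\in\mathcal I}q_j,\qquad 0\le p\le\gamma\bar p^{cv}.\tag{1}$$

Let $\mathcal F$ be the set of profiles $z=(z_i)_{i\in\mathcal I}$ that satisfy (1) and each investor's own constraints. The CER cost is

$$g(p)=\tfrac12ap^2+bp+c,\qquad a>0,\tag{2}$$

where $a,b,c$ may vary with the hour and scenario. We regard $g$ as a polynomial defined for all real arguments.

### B. Social-optimum benchmark: System cost minimization

**Problem SO:**

$$\min_{z\in\mathcal F}\ C(z),\qquad C(z)=\sum_{j\in\mathcal I}C_j+\langle g(p)\rangle .\tag{3}$$

The benchmark in [1] has a single lost-load variable $p^{sh}\ge0$. The two formulations agree, because (1) and (3) involve the shares only through $p^{sh}=\sum_jp_j^{sh}$. Thus the solutions of (3) are exactly the social optima of [1], with the lost load divided arbitrarily into nonnegative shares. Their existence is taken for granted in [1], and Appendix I verifies it for the VRE and ES model.

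## III. Deregulated Market: Game Theory Model

On $\mathcal F$, the market price of [1, Section V] is the CER marginal cost $ap+b$, and it is paid on all of $q_i$. The supply incentive is

$$B_i=\langle\tfrac12aq_i^2\rangle .$$

The profits under the penalty payment alone (P), and under the penalty payment with the incentive (PI), are

$$f_i^{P}=\langle(ap+b)q_i\rangle-C_i,\qquad f_i^{PI}=f_i^{P}+B_i.\tag{4}$$

**Definition 1 (Nash equilibrium).** A profile $z^*\in\mathcal F$ is a generalized pure-strategy Nash equilibrium for profits $(f_i)$ if $f_i(z^*)\ge f_i(z_i,z_{-i}^*)$ for every $i$ and every $z_i$ with $(z_i,z_{-i}^*)\in\mathcal F$.

This is the equilibrium notion of [1]: a deviation must respect both the investor's own constraints and the shared constraint (1).

## IV. PIU Mechanism

We begin with the main theorem, since our proof does not pass through the P-mechanism.

### A. Supply incentive

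**Proposition 1 (Main theorem).** *Under the PI-mechanism with the quadratic CER cost (2), every solution of Problem SO is a Nash equilibrium.*

**Proof.** Expanding $g(p+q_i)$ gives

$$(ap+b)q_i+\tfrac12aq_i^2=g(p+q_i)-g(p).\tag{5}$$

Hence $f_i^{PI}=\langle g(p+q_i)-g(p)\rangle-C_i$. Adding (3) and using (1), we obtain

$$f_i^{PI}(z)+C(z)=\Big\langle g\Big(D-\sum_{j\ne i}q_j\Big)\Big\rangle+\sum_{j\ne i}C_j .\tag{6}$$

The right side does not depend on $z_i$. A feasible deviation that raised investor $i$'s profit would therefore lower $C$, which is impossible at a minimizer of $C$ on $\mathcal F$. ∎

Equation (5) has a simple picture. The CER cost displaced by a supply $q_i\ge0$ is a trapezoid under the marginal-cost line. The market revenue pays for its rectangle, and the incentive pays for the remaining triangle. Since (5) is a polynomial identity, it also holds when storage charges ($q_i<0$) and when $p+q_i$ lies outside the CER capacity range.

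*Discussion on general supply costs:* Non-quadratic costs are left for future work in [1]. The proof covers them if the incentive is changed. Extend any differentiable CER cost $g$ to all real arguments, use the price $g'(p)$, and pay the incentive

$$\big\langle g(p+q_i)-g(p)-g'(p)q_i\big\rangle .$$

This is the Loeb–Magat payment [4] adapted to the present market, and it equals $B_i$ for the cost (2). Equation (6) holds unchanged, so every social optimum is again an equilibrium.

### B. Penalty payment

Removing the incentive from (6) yields the characterization from which [1] starts. Its objective is

$$F(z)=\sum_if_i^P(z)+\Big\langle a\sum_{i<j}q_iq_j\Big\rangle .$$

**Proposition 2.** *With the quadratic CER cost (2),*

$$F=\langle g(D)\rangle-C-\sum_jB_j,\tag{7}$$

*and every maximizer of $F$ on $\mathcal F$ is a Nash equilibrium of the P-mechanism.*

This contains [1, Proposition 3], and we prove it in Appendix II. The term $\sum_jB_j$ becomes small when the supply is divided among many investors. To quantify this, call two investors the same *type* if they have the same technology and parameters.

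**Proposition 3.** *Assume the quadratic CER cost (2) and the VRE and ES model of Appendix I. Fix finitely many types, with $N^k\ge1$ investors of type $k$. Fix a social optimum of the market with one investor per type, with cost $C^\dagger$ and supplies $Q_k^\dagger$. Then $C^\dagger$ is the optimal cost for every $(N^k)$, and every maximizer $z^*$ of $F$ on $\mathcal F$ satisfies*

$$0\le C(z^*)-C^\dagger\le\sum_k\frac{\langle a(Q_k^\dagger)^2\rangle}{2N^k}.\tag{8}$$

*As all $N^k\to\infty$, the decisions in $z^*$, summed within each type, approach the set of socially optimal totals.*

This gives the perfect-competition limit of [1, Proposition 4], with a rate for the cost. The proof is in Appendix III.

### C. Energy-price uplift

The full PIU mechanism adds a fixed array $\Delta\pi\ge0$ to the price, so that $f_i^{PIU}=f_i^{PI}+\langle\Delta\pi\,q_i\rangle$.

**Proposition 4.** *Assume the quadratic CER cost (2). Every solution $z^\Delta$ of Problem SO with $b$ replaced by $b+\Delta\pi$ is a Nash equilibrium of the PIU mechanism. If $z^\dagger$ solves the original Problem SO, then*

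$$0\le C(z^\Delta)-C(z^\dagger)\le\gamma\bar p^{cv}\langle\Delta\pi\rangle .\tag{9}$$

The proof is in Appendix IV. The first assertion contains [1, Proposition 6]. The second shows that, for a fixed uplift, the cost gap tends to zero as the remaining CER capacity does.

## V. Numerical Example

The main theorem cannot be strengthened to say that every equilibrium is optimal. Consider one hour and one scenario with

$$D=2,\qquad \gamma\bar p^{cv}=1,\qquad g(p)=\tfrac12p^2,\qquad \mathrm{VOLL}=10.$$

Two VRE investors have capacity factor $1$ and unit capital costs $2$ and $3$. The cheapest way for either to supply $q_i\ge0$ is to build exactly $q_i$ and shed no load. The system cost is then

$$2q_1+3q_2+\tfrac12(2-q_1-q_2)^2,\qquad 1\le q_1+q_2\le2,$$

which increases in each variable on this region. The optimum is $(q_1,q_2)=(1,0)$, with cost $2.5$, and it is a PI equilibrium by Proposition 1.

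At $(0,1)$, the cost is $3.5$. Neither investor can feasibly reduce its supply, and any increase raises the system cost. By (6), this inefficient profile is also a PI equilibrium.

## VI. Conclusion

With quadratic CER costs, the market revenue and the supply incentive together pay each investor $g(p+q_i)-g(p)$. A unilateral deviation therefore changes the investor's profit and the system cost by opposite amounts, which proves the main theorem of [1]. The shared constraint can still sustain inefficient equilibria, so selecting an efficient one remains a separate design problem.

## Appendix I: The VRE and ES Model

In [1], a VRE investor with capacity factors $\nu_i$ chooses a capacity $X_i\ge0$ and an output $0\le A_i\le\nu_iX_i$. It curtails the rest.

An ES investor chooses energy and power capacities $S_i,P_i$ and an output $A_i=p_i^{dis}-p_i^{ch}$. In each scenario, it is subject to

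$$0\le p_i^{ch},p_i^{dis}\le P_i,\qquad 0\le e_i\le S_i,\qquad \underline U_iP_i\le S_i\le\overline U_iP_i,$$

$$e_i[t]=e_i[t-1]+\eta_i^cp_i^{ch}[t]-p_i^{dis}[t]/\eta_i^d,\qquad e_i[0]=e_i[T].$$

Here $e_i$ is the state of charge, $T$ is the last hour, $\eta_i^c,\eta_i^d$ are efficiencies, and $\underline U_i,\overline U_i$ bound the storage duration.

Investment costs are linear in the capacities, with positive coefficients. Operation costs are linear in charge and discharge, with nonnegative coefficients, and $\mathrm{VOLL}>0$. We assume $\mathcal F\ne\emptyset$. This holds whenever $D\ge0$, since all load can be shed.

We use two properties of this model.

*Linearity.* Each $z_i$ ranges over a closed convex cone, and $q_i$ and $C_i$ are linear in $z_i$.

*Compactness.* Each set $\{z\in\mathcal F:C(z)\le M\}$ is closed, and it is bounded for the following reason. By (1), $\langle g(p)\rangle$ is bounded below, and all other cost terms are nonnegative. The inequality $C\le M$ therefore bounds the capacities and the lost load. The capacities in turn bound the operating variables.

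Since $B_j\ge0$, the sublevel sets of $C+\sum_jB_j$ are compact too. Both functions are continuous, so both attain their minima on $\mathcal F$.

## Appendix II: Proof of Proposition 2

Let $Q=\sum_iq_i=D-p$. Using $\tfrac12Q^2=\tfrac12\sum_iq_i^2+\sum_{i<j}q_iq_j$, and then (5) with $Q$ in place of $q_i$, we get

$$F+\sum_jB_j=\big\langle(ap+b)Q+\tfrac12aQ^2\big\rangle-\sum_jC_j=\langle g(D)\rangle-C.$$

This is (7). By (4) and (7),

$$f_i^P-F=(f_i^{PI}+C)+\sum_{j\ne i}B_j-\langle g(D)\rangle,$$

which is independent of $z_i$ by (6). A feasible deviation that raised $f_i^P$ would thus raise $F$, which is impossible at a maximizer. ∎

## Appendix III: Proof of Proposition 3

Let $\mathcal F_1$ be the feasible set with one investor per type. By linearity, summing the decisions within each type maps $\mathcal F$ into $\mathcal F_1$. Dividing each type's decision equally among its $N^k$ investors maps $\mathcal F_1$ into $\mathcal F$. Both maps preserve $p$ and $C$, so the optimal cost on $\mathcal F$ is $C^\dagger$.

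Let $\hat z$ be the equal division of the fixed optimum. Each investor of type $k$ then supplies $Q_k^\dagger/N^k$. By (7), $z^*$ minimizes $C+\sum_jB_j$, so

$$C^\dagger\le C(z^*)\le C(z^*)+\sum_jB_j(z_j^*)\le C(\hat z)+\sum_jB_j(\hat z_j)=C^\dagger+\sum_k\frac{\langle a(Q_k^\dagger)^2\rangle}{2N^k}.$$

This proves (8).

Since $N^k\ge1$, the type totals of $z^*$ lie in one fixed sublevel set of $C$ on $\mathcal F_1$, which is compact. As all $N^k\to\infty$, each of their limit points has cost $C^\dagger$, by (8) and continuity. Their distance to the optimal set therefore tends to zero. ∎

## Appendix IV: Proof of Proposition 4

The profit $f_i^{PIU}$ is $f_i^{PI}$ with $b$ replaced by $b+\Delta\pi$, and $\mathcal F$ does not depend on $b$. Proposition 1 holds for every $b$, so it gives the first assertion.

The modified objective is $C+\langle\Delta\pi\,p\rangle$. Comparing its values at $z^\Delta$ and $z^\dagger$, and then using (1) and $\Delta\pi\ge0$, gives

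$$0\le C(z^\Delta)-C(z^\dagger)\le\big\langle\Delta\pi\,\big(p(z^\dagger)-p(z^\Delta)\big)\big\rangle\le\gamma\bar p^{cv}\langle\Delta\pi\rangle .\qquad∎$$
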